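\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\title{Exact Minimax Accuracy of Latent-Variable Estimation\\
in Semi-Supervised Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
In semi-supervised learning with a mixture model, the missing labels are latent variables,
and an estimate of their joint distribution can be evaluated by the Kullback--Leibler divergence.
Yamazaki showed that, when a fraction $\alpha$ of $n$ data points is labeled,
the Bayes error per label has order $1/n$ at each fixed regular parameter.
We determine how much accuracy any method can guarantee over all parameters.
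For $K$ Gaussian components with a known common covariance, in any dimension $M=o(n)$,
the minimax error is asymptotic to
\[
\frac{(K-1)M}{2(1-\alpha)n}\;\sup_{c>0}E\ln\frac{M+2N_c\ln n}{M+2N_{\alpha c}\ln n},
\]
where $N$ is a unit-rate Poisson process.
The formula has a phase transition at $M=\gamma_\alpha\ln n$, with $1<\gamma_\alpha<1.164$.
Above the transition, it agrees with Yamazaki's expression for the discriminative model.
Below it, every method has a larger worst-case error, and in fixed dimension the order is $(\ln\ln n)/n$.
We also prove that, in fixed dimension, order $n^2$ additional unlabeled data points
are necessary and sufficient to restore the order $1/n$.
\\
{\it keywords:} Latent-variable estimation, Minimax lower bound, Rare classes, Semi-supervised learning
\end{abstract}

\section{Introduction}
A Gaussian mixture describes each data point by an observable vector and a label.
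In semi-supervised learning, some of the labels are given, and the others have to be inferred.
Since the components overlap, the natural answer is a probability distribution on the missing labels.
This task is called latent-variable (LV) estimation.

\citet{Yamazaki14} measured the accuracy of LV estimation by the Kullback--Leibler divergence per label.
For $n$ data points of which $\alpha n$ are labeled, \citet{Yamazaki13} expanded this error
for three Bayes methods: discriminative, hybrid, and generative.
All three errors have order $1/n$.
The discriminative coefficient is the largest, and it depends only on $\alpha$ and the number of parameters.
Thus the coefficients are bounded uniformly in the true parameter.
The expansions themselves, however, are pointwise.
This raises two questions.
Can any method achieve the discriminative expression as a guarantee for all parameters?
If so, can the generative structure and the unlabeled data improve that guarantee?

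Other analyses of semi-supervised learning leave these questions open.
\citet{Zhu20}, extending \citet{Castelli96}, bounded the excess loss for one new label
in terms of Fisher information matrices, again at a fixed parameter.
\citet{Lelarge19} calculated the limiting Bayes risk of a high-dimensional Gaussian mixture,
and \citet{Tifrea23} obtained minimax rates.
Both consider two symmetric classes of equal weight, and neither measures the divergence of the label distribution.
For the logarithmic loss, the minimax error can be expressed as a maximal conditional mutual information
\citep{Fogel18,Zhu20,Bondaschi25}.
To our knowledge, this quantity has not been evaluated for semi-supervised Gaussian mixtures.

We find that it is governed by classes of small weight.
Several known phenomena are related to this.
A very sparse Gaussian component cannot be detected until its distance from the bulk is about $\sqrt{2\ln n}$
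\citep{Ingster97,Donoho04}.
The many possible positions of a small component make the likelihood ratio of a mixture diverge \citep{Hartigan85}.
Rare transitions produce an error of order $(\ln\ln n)/n$ in the prediction of binary Markov chains \citep{Falahatgar16},
and rare symbols lead to a Poisson extremal problem in the analysis of additive smoothing \citep{Krichevskiy98}.
None of these results gives the error of LV estimation, but they are the background of our construction.

We prove the following for a mixture of $K$ components in dimension $M$:
\begin{enumerate}
\item The minimax error is determined, with its leading constant, for every $M=o(n)$.
The lower bound covers all estimators, and the upper bound comes from an estimator in closed form.
\item The discriminative expression is attainable uniformly if and only if $M$ is asymptotically at least
a critical multiple of $\ln n$. In that case, no method improves on it.
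\item In fixed dimension, the effect of any number $n'\ge n$ of additional unlabeled data points
is determined up to $O(1/n)$. The order $1/n$ is attainable exactly when $n'$ has order at least $n^2$.
\end{enumerate}

Section \ref{sec:data} describes the data and the model.
Section \ref{sec:est} defines the minimax error and our estimator.
Section \ref{sec:analysis} states the theorems.
Section \ref{sec:dis} relates them to the Bayes methods and to supervised classification.
All proofs are collected in the appendix.

\section{Data Structure and Mixture Model}
\label{sec:data}
\subsection{Definitions of the Data and the Model}
Fix $K\ge2$ and $0<\alpha<1$.
Let $\cN(x|b,v)$ be the Gaussian density on $R^M$ with mean $b$ and covariance $vI$,
and write $\phi_b=\cN(\cdot|b,1)$.
The pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from
\begin{align*}
q(x,y)=a_y\phi_{b_y}(x),\qquad x\in R^M,\quad y\in\{1,\dots,K\}.
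\end{align*}
The unknown parameter $w$ consists of positive weights $a_1,\dots,a_K$ with sum one
and arbitrary means $b_1,\dots,b_K\in R^M$.
Any known common covariance reduces to this case by a linear map.
The dimension $M$ may depend on $n$.

Put $m=\lceil\alpha n\rceil$.
As in \citet{Yamazaki13}, $(X_1,Y_1)$ denotes the first $m$ pairs and $(X_2,Y_2)$ the remaining ones.
We observe $\cD=\{X_1,Y_1,X_2\}$ and wish to estimate
\begin{align*}
q(Y_2|X_2)=\prod_{i=m+1}^nq(y_i|x_i).
\end{align*}

\subsection{An Example of a Difficult Distribution}
The following case indicates where the lower bound comes from.
\begin{example}[A hidden rare class]
\label{ex:rare}
Let $K=2$, $M=1$, $b_1=0$, and $a_2=c/n$.
Let $b_2$ be any point of $[-\sqrt{\ln n},\sqrt{\ln n}]$.
\end{example}
With probability close to $e^{-\alpha c}-e^{-c}$, the label $2$ occurs in $Y_2$ but not in $Y_1$.
The points that carry it lie among the many points of class $1$, so $X_2$ says little about $b_2$.
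An estimator must spread the label over an interval of length $2\sqrt{\ln n}$,
whereas the true distribution places it within a bounded distance of $b_2$.
This suggests a total divergence of order $\ln\ln n$.

\section{The Minimax Error Function and the Estimator}
\label{sec:est}
An estimator is any measurable rule that assigns a distribution $p(Y_2|\cD)$ to the data.
Its error function and the minimax error are
\begin{align*}
D(n;p,w)&=\frac1{n-m}E\bigg[\ln\frac{q(Y_2|X_2)}{p(Y_2|\cD)}\bigg],\\
D^*(n)&=\inf_p\sup_wD(n;p,w),
\end{align*}
where the expectation is over all $n$ pairs.
For fixed $M$ and a fixed regular $w$, the leading term of the error of the discriminative Bayes method
(Model 1 of \citealp{Yamazaki13}) is
\begin{align}
\bar D_1(n)=\frac{(K-1)(M+1)}{2}\,\frac{\ln(1/\alpha)}{(1-\alpha)n}. \label{eq:D1}
\end{align}
The hybrid method (Model 2) and the generative method (Model 3) have smaller leading terms.

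Our estimator is built from a classifier.
Fix an integer $t\ge8$, and let $s\ge Kt^2$.
Among the first $s-1$ pairs, let $k_j$ be the number with label $j$,
and let $\hat b_j$ be the mean of their observable parts when $k_j\ge1$.
Call the class $j$ \emph{frequent} if $k_j\ge t$, and \emph{rare} otherwise.
At least one class is frequent. Set
\begin{align*}
\hat a_j=\frac{k_j+1}{s-1+K},\qquad
\tau=\tau_s=\bigg(1+\frac5t\bigg)\max\bigg\{1,\frac{2\ln s}{M}\bigg\}.
\end{align*}
For a frequent class $l$ and a rare class $j$, define
\begin{align*}
g_l&=\cN(\cdot|\hat b_l,v_l), & v_l&=1+\frac1{k_l},\\
g_{jl}&=\cN(\cdot|\mu_{jl},v_j), & v_j&=1+\frac{\tau}{1+\tau k_j},\qquad
\mu_{jl}=\frac{\hat b_l+\tau k_j\hat b_j}{1+\tau k_j},
\end{align*}
where $k_j\hat b_j=0$ if $k_j=0$.
These are the usual Gaussian predictive densities \citep{Aitchison75,Liang04}
for the flat prior and for the prior $\cN(\cdot|\hat b_l,\tau)$, respectively.
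Let $g_*$ be the average of $g_{jl}$ over all such pairs $(j,l)$,
and give \emph{every} rare class the same density $g_j=g_*$.
The classifier and the estimator are
\begin{align}
p_s(y|x)&=\frac{\hat a_yg_y(x)}{g(x)},\qquad g=\sum_{j=1}^K\hat a_jg_j,\label{eq:classifier}\\
p^{(t)}(Y_2|\cD)&=\prod_{s=m+1}^np_s(y_s|x_s).\label{eq:estimator}
\end{align}
The factor $p_s$ uses the entries $y_{m+1},\dots,y_{s-1}$ of the argument $Y_2$.
Hence Eq.~\ref{eq:estimator} is a probability distribution on $Y_2$ determined by $\cD$.

\section{Asymptotic Analysis of the Minimax Error}
\label{sec:analysis}
This section gives the asymptotic form of $D^*(n)$, compares it with Eq.~\ref{eq:D1},
and evaluates the effect of additional unlabeled data.

Let $(N_c)_{c\ge0}$ be a Poisson process of unit rate. For $\rho>0$, define
\begin{align*}
\psi(\rho,c)=E\ln\frac{1+\rho N_c}{1+\rho N_{\alpha c}},\qquad
\Psi_\alpha(\rho)=\sup_{c>0}\psi(\rho,c).
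\end{align*}
\begin{theorem}
\label{th:main}
For every sequence of dimensions $M\ge1$ with $M/n\to0$,
\begin{align*}
D^*(n)=(1+o(1))\,\frac{(K-1)M}{2(1-\alpha)n}\,\Psi_\alpha\bigg(\frac{2\ln n}{M}\bigg).
\end{align*}
Moreover, $\sup_wD(n;p^{(t)},w)\le(1+11/t+o(1))D^*(n)$ for every fixed $t\ge8$.
\end{theorem}
See the appendix for the proof.

The formula describes one large class and $K-1$ small ones.
A small class has $N_c$ members, and $N_{\alpha c}$ of them are labeled.
If its mean has prior variance $\rho$ in each coordinate,
the remaining members carry information $M\psi(\rho,c)/2$ about that mean once they are identified.
They stay hidden as long as the squared distance $M\rho$ from the large class is below $2\ln n$.
The upper bound shows that no other arrangement of the classes is more difficult.

To read off the consequences, we need some properties of $\Psi_\alpha$. Put
\begin{align*}
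\kappa=\max_{c>0}(e^{-\alpha c}-e^{-c})=(1-\alpha)\alpha^{\alpha/(1-\alpha)},
\end{align*}
where the maximum is attained at $c_*=\ln(1/\alpha)/(1-\alpha)$.
\begin{lemma}
\label{lem:psi}
The function $\Psi_\alpha$ has the following properties.
\begin{description}
\item[(a)] $\Psi_\alpha(\rho)\le\Psi_\alpha(\lambda\rho)\le\lambda\Psi_\alpha(\rho)$ for $\lambda\ge1$.
In particular, $\Psi_\alpha$ is continuous.
\item[(b)] $\kappa\ln(1+\rho)\le\Psi_\alpha(\rho)\le\kappa\ln(1+\rho)+2\ln(1/\alpha)$.
\item[(c)] There is $\rho_\alpha\in[e-1,2)$ such that $\Psi_\alpha(\rho)=\ln(1/\alpha)$ for $\rho\le\rho_\alpha$
and $\Psi_\alpha(\rho)>\ln(1/\alpha)$ for $\rho>\rho_\alpha$.
\end{description}
\end{lemma}
Let $\gamma_\alpha=2/\rho_\alpha$. For every $\alpha$, we have $1<\gamma_\alpha\le2/(e-1)<1.164$.
\begin{theorem}
\label{th:comp}
Let $M/n\to0$.
If $\liminf M/\ln n\ge\gamma_\alpha$, then $D^*(n)/\bar D_1(n)\to1$.
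If $\limsup M/\ln n<\gamma_\alpha$, then $\liminf D^*(n)/\bar D_1(n)>1$.
If $M/\ln n\to0$, then
\begin{align*}
D^*(n)=(1+o(1))\,\frac{(K-1)M}{2n}\,\alpha^{\alpha/(1-\alpha)}\ln\frac{\ln n}{M}.
\end{align*}
\end{theorem}
The lemma and the theorem are proved in the appendix.

In fixed dimension, therefore, no method has error $O(1/n)$ uniformly in $w$.
It is natural to try to remove the extra factor by collecting unlabeled data.
Suppose that the estimator also receives an independent sample $X_3$ of $n'$ points from $q(x)$,
while the target remains $Y_2$.
Denote the resulting minimax error by $D^*(n,n')$.
\begin{theorem}
\label{th:unlabeled}
Let $M$ be fixed. Uniformly in $n'\ge n$,
\begin{align*}
D^*(n,n')=\frac{(K-1)M}{2n}\,\alpha^{\alpha/(1-\alpha)}\ln\ln\bigg(e+\frac{n^2}{n'}\bigg)+O\bigg(\frac1n\bigg).
\end{align*}
In particular, $D^*(n,n')=O(1/n)$ if and only if $\liminf n'/n^2>0$.
\end{theorem}
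The appendix contains the proof, including the estimator that uses $X_3$.
For any fixed $0<\epsilon\le1$, a sample of $n^{2-\epsilon}$ additional points does not change even the leading constant.

\section{Discussions}
\label{sec:dis}
\subsection{On the Relation to the Pointwise Expansions}
Our lower bounds use only positive weights and, with probability one, distinct means.
The Fisher information matrices of \citet{Yamazaki13} are positive definite at such parameters,
so restricting the supremum to regular parameters does not change the theorems.
There is no conflict with his expansions, because the difficult parameters vary with $n$.
What Theorem \ref{th:comp} shows is that the remainder $o(1/n)$ is not uniform,
and that no prior or other method makes the error uniformly $O(1/n)$.

The pointwise accuracy of Model 3 can be kept together with the minimax guarantee.
Let $p_{\rm gen}$ be that estimator, put $\epsilon_n=1/\ln\ln n$, and use
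$(1-\epsilon_n)p_{\rm gen}+\epsilon_np^{(t)}$.
At every $w$, its error exceeds that of $p_{\rm gen}$ by at most $-\ln(1-\epsilon_n)/(n-m)=o(1/n)$.
It exceeds that of $p^{(t)}$ by at most $(\ln\ln\ln n)/(n-m)$,
which is $o(D^*(n))$ by Theorem \ref{th:main} and Lemma \ref{lem:psi}(b).

\subsection{The Effect of the Labels and of the Prior}
Labels have a limited effect on the worst case in low dimension.
The factor $\alpha^{\alpha/(1-\alpha)}$ always lies between $1/e$ and $1$,
so a change of the fixed ratio $\alpha$ alters the leading term by less than a factor $e$.
Above the transition, the corresponding factor is $\ln(1/\alpha)/(1-\alpha)$, which is unbounded as $\alpha\to0$.

The estimator also suggests how to choose a prior.
The mean of a class with few labels is given a prior centered at a frequent class,
with variance about $\max\{1,2\ln n/M\}$ in each coordinate.
This covers the region where the class can hide.
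A class outside that region is poorly described by the prior,
but its points are so unlikely under the frequent classes that the label error does not increase in the leading order.

\subsection{Comparison with Supervised Classification}
Consider the prediction of one new label from $n$ labeled pairs, with the minimax excess loss
\begin{align*}
G^*(n)=\inf_p\sup_wE\bigg[\ln\frac{q(y|x)}{p(y|x;x_1,y_1,\dots,x_n,y_n)}\bigg].
\end{align*}
Define
\begin{align*}
\Phi(\rho)=\sup_{c>0}\;c\,E\ln\bigg(1+\frac{\rho}{1+\rho N_c}\bigg).
\end{align*}
\begin{corollary}
\label{cor:sup}
If $M/n\to0$, then
\begin{align*}
G^*(n)=(1+o(1))\,\frac{(K-1)M}{2n}\,\Phi\bigg(\frac{2\ln n}M\bigg).
\end{align*}
The same formula holds if the classifier also receives $O(n)$ unlabeled points.
Here $\Phi(\rho)=1$ for $\rho\le e-1$, and $\Phi(\rho)=e^{-1}\ln\rho+O(1)$ as $\rho\to\infty$.
\end{corollary}
The proof closes the appendix.
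For two Gaussian classes on the line, the minimax excess loss is thus asymptotic to $(\ln\ln n)/(2en)$.
A proportional amount of unlabeled data improves the pointwise coefficient,
but it leaves the minimax coefficient unchanged in every dimension $M=o(n)$.

\section{Conclusion}
We have determined the best uniform accuracy of LV estimation in semi-supervised Gaussian mixtures.
When the dimension exceeds a critical multiple of $\ln n$,
the expression derived for the discriminative Bayes method is the exact minimax error in the leading order.
In lower dimension, hidden rare classes force a larger error on every method,
and in fixed dimension it takes quadratically many unlabeled data points to remove the factor $\ln\ln n$.
The lower bounds remain valid in any larger model, such as one with unknown covariances.
The matching upper bounds assume a known common covariance and fixed $K$ and $\alpha$,
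and the exact error for $M$ proportional to $n$ is not determined here.

\section*{Appendix}
We write $\KL(\cdot\|\cdot)$ for the Kullback--Leibler divergence, $\rho_n=2\ln n/M$, and $\Psi=\Psi_\alpha$.
Define $f_\rho(0)=0$ and
\begin{align*}
f_\rho(i)=i\ln\bigg(1+\frac{\rho}{1+\rho(i-1)}\bigg)\quad(i\ge1),\qquad F_\rho(u)=Ef_\rho(N_u).
\end{align*}
Then $f_\rho$ is nonnegative and nondecreasing in $\rho$, and
\begin{align}
f_\rho(1)=\ln(1+\rho),\qquad f_\rho(i)\le\frac{i}{i-1}\le2\ \ (i\ge2),\qquad
f_1(i)\ge1-\frac1{2i}\ \ (i\ge1).\label{eq:f}
\end{align}

\subsection*{Proof of Lemma \ref{lem:psi}}
The Poisson identities $\frac{d}{du}E\chi(N_u)=E[\chi(N_u+1)-\chi(N_u)]$
and $uE\chi(N_u+1)=E[N_u\chi(N_u)]$ give
\begin{align}
\psi(\rho,c)=\int_{\alpha c}^cF_\rho(u)\frac{du}u,\qquad \Phi(\rho)=\sup_{u>0}F_\rho(u).\label{eq:integral}
\end{align}
Since $\ln(1+\lambda z)\le\lambda\ln(1+z)$ for $\lambda\ge1$ and $z\ge0$,
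we have $f_\rho\le f_{\lambda\rho}\le\lambda f_\rho$. This proves (a).
By Eq.~\ref{eq:f},
\begin{align}
0\le F_\rho(u)-ue^{-u}\ln(1+\rho)\le2,\label{eq:Fbound}
\end{align}
and integration proves (b).

As $c\to\infty$, the nonnegative variable $\ln\{(1+\rho N_c)/(1+\rho N_{\alpha c})\}$
tends to $\ln(1/\alpha)$ in probability.
Fatou's lemma gives $\Psi(\rho)\ge\ln(1/\alpha)$ for all $\rho$.
The inequality $f_\rho(i)\le1$ is equivalent to $1/\rho\ge1+H(1/i)$, where $H(x)=1/(e^x-1)-1/x$.
We have $H'(x)=x^{-2}-\{2\sinh(x/2)\}^{-2}>0$ and $1+H(1)=1/(e-1)$.
Hence $f_\rho\le1$ and $\Psi(\rho)=\ln(1/\alpha)$ for $\rho\le e-1$.

For $\rho=2$ and $i\ge1$,
\begin{align*}
f_2(i)=i\ln\frac{2i+1}{2i-1}\ge1+\frac1{12i^2}.
\end{align*}
Thus $f_2(i)\ge1+\{12(i+1)^2\}^{-1}-2\cdot1_{\{i=0\}}$ for all $i\ge0$, and Jensen's inequality gives
\begin{align*}
F_2(u)\ge1+\frac1{12(u+1)^2}-2e^{-u}.
\end{align*}
This exceeds one for large $u$, so $\Psi(2)>\ln(1/\alpha)$.
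Monotonicity and continuity now give (c).
{\bf (End of Proof)}

\subsection*{Auxiliary Relations}
Let $B_s$ be the number of successes in the first $s$ of a sequence of independent trials with success probability $a$.
For any function $\chi$,
\begin{align}
aE\chi(B_{s-1}+1)=\frac1sE[B_s\chi(B_s);B_s\ge1].\label{eq:sizebias}
\end{align}
By telescoping,
\begin{align*}
\psi_n(\tau,a):=E\ln\frac{1+\tau B_n}{1+\tau B_m}=\sum_{s=m+1}^n\frac1sEf_\tau(B_s).
\end{align*}
\begin{lemma}
\label{lem:poisson}
The following hold uniformly in $a$, $0<\tau\le4\ln n$, and $m<s\le n$.
\begin{description}
\item[(a)] If $a\le n^{-2/3}$, then $Ef_\tau(B_s)=F_\tau(sa)+o(1)$ and $\psi_n(\tau,a)=\psi(\tau,na)+o(1)$.
\item[(b)] If $a>n^{-2/3}$, then $Ef_\tau(B_s)\le1+o(1)$ and $\psi_n(\tau,a)\le\ln(1/\alpha)+o(1)$.
\end{description}
\end{lemma}
\noindent{\bf Proof.}
By Eq.~\ref{eq:f}, $\sup_if_\tau(i)=O(\ln\ln n)$.
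The total variation distance between $B_s$ and $N_{sa}$ is at most $sa^2$ \citep{LeCam60}.
For $z\in[s-1,s]$, the distance between $N_{sa}$ and $N_{za}$ is at most $a$.
In case (a), therefore, $Ef_\tau(B_s)=F_\tau(za)+O(n^{-1/3}\ln\ln n)$.
Comparing the sum $\psi_n(\tau,a)$ with $\psi(\tau,na)=\int_{\alpha n}^nF_\tau(za)dz/z$ proves (a).
In case (b), Chebyshev's inequality gives $\Pr(B_s<n^{1/4})=O(n^{-1/3})$,
and we apply $f_\tau(i)\le i/(i-1)$ outside this event.
{\bf (End of Proof)}

\medskip
The next inequality is used in both upper bounds.
Let $g_1,\dots,g_K$ be any positive densities, $g=\sum_j\hat a_jg_j$, and $p(j|x)=\hat a_jg_j(x)/g(x)$.
For a nonempty set $S$ of classes, put $a_S=\sum_{j\in S}a_j$ and $q_S=a_S^{-1}\sum_{j\in S}a_j\phi_{b_j}$. Then
\begin{align}
\sum_{j\in S}a_j\int\phi_{b_j}(x)\ln\frac{q(j|x)}{p(j|x)}dx
\le{}&\KL(a\|\hat a)+\sum_{j\notin S}\hat a_j\nonumber\\
&+\sum_{j\in S}a_j\KL(\phi_{b_j}\|g_j)-a_S\KL(q_S\|g).\label{eq:split}
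\end{align}
Indeed, $q(j|x)\le a_j\phi_{b_j}(x)/(a_Sq_S(x))$.
The left side is therefore at most the second line plus $\sum_{j\in S}a_j\ln(a_j/\hat a_j)-a_S\ln a_S$, and
\begin{align*}
-a_S\ln a_S\le\sum_{j\notin S}a_j\le\sum_{j\notin S}\{a_j\ln(a_j/\hat a_j)+\hat a_j\}.
\end{align*}
Finally, Eq.~\ref{eq:sizebias} and Jensen's inequality give, for the counts among $s-1$ pairs,
\begin{align}
a_j\Pr(k_j<t)\le\frac ts,\qquad E\frac{a_j}{k_j+1}\le\frac1s,\qquad
E\,\KL(a\|\hat a)\le\ln\frac{s-1+K}s\le\frac Ks.\label{eq:counts}
\end{align}

\subsection*{Proof of Theorem \ref{th:main}: Lower Bound}
For later use, we allow the estimator a total of $n_u$ unlabeled points, including $X_2$.
Denote them by $U$.
Let $b_1=0$, $a_2=\dots=a_K=a$, and $A=(K-1)a<1$.
Draw $b_2,\dots,b_K$ independently from a distribution $\pi$ with finite variance.
Let $J(i)$ be the mutual information between $b\sim\pi$ and $i$ independent observations from $\phi_b$.
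It is nondecreasing, and $J(0)=0$.

The average of $(n-m)D(n;p,w)$ over this prior is minimized by the posterior distribution of $Y_2$.
Its minimum is
\begin{align*}
I(w;Y_2|X_1,Y_1,U)\ge I(w;X_2,Y_2|X_1,Y_1)-I(w;U|X_1,Y_1).
\end{align*}
The labels are independent of $w$, and the classes are independent given the labels.
So the first term on the right is $(K-1)E[J(B_n)-J(B_m)]$.
The second is at most $n_uE\,\KL(q(x)\|\phi_0)$.
By convexity of the divergence, every estimator satisfies
\begin{align}
(n-m)\sup_wD(n;p,w)&\ge(K-1)E[J(B_n)-J(B_m)]-n_uE_\pi L(b),\label{eq:lower}\\
L(b)&=\KL\big((1-A)\phi_0+A\phi_b\,\|\,\phi_0\big).\nonumber
\end{align}
For $0<\theta\le1$, we have the two bounds
\begin{align}
L(b)\le A^2(e^{|b|^2}-1),\qquad
L(b)\le\frac2\theta A^{1+\theta}e^{\theta(1+\theta)|b|^2/2}.\label{eq:leak}
\end{align}
The first is the bound by the $\chi^2$ divergence.
For the second, note that $z\ln z-z+1\le|z-1|^{1+\theta}/\theta$ for $z\ge0$.
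For $z\le1$, the left side is at most $(z-1)^2$; for $z\ge1$, integrate $\ln z\le(z-1)^\theta/\theta$.
Substitute $z=1+A(\Lambda-1)$ with $\Lambda=\phi_b/\phi_0$, and use
$|\Lambda-1|^{1+\theta}\le\Lambda^{1+\theta}+1$ and $\int\Lambda^{1+\theta}\phi_0=e^{\theta(1+\theta)|b|^2/2}$.

We use two kinds of $\pi$.
If $\pi=\cN(\cdot|0,\tau)$, then $J(i)=\frac M2\ln(1+\tau i)$,
and the first term of Eq.~\ref{eq:lower} is $\frac12(K-1)M\psi_n(\tau,a)$.
If $\pi$ is uniform on the cube $[-r/\sqrt M,r/\sqrt M]^M$, then $|b|\le r$.
Adding independent noise does not decrease differential entropy, so $J(1)\ge\frac M2\ln\{2r^2/(\pi eM)\}$,
where $\pi e$ is the numerical constant.
With $a=c_*/n$, we have $\Pr(B_m=0<B_n)=\kappa+O(1/n)$. In this case,
\begin{align}
(n-m)\sup_wD(n;p,w)\ge{}&\frac{(K-1)M}2\big(\kappa+O(1/n)\big)\ln\frac{2r^2}{\pi eM}\nonumber\\
&-\frac{K^2c_*^2n_u}{n^2}(e^{r^2}-1).\label{eq:cube}
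\end{align}

Now let $n_u=O(n)$. By passing to subsequences, it is enough to treat three cases.

\emph{Case 1: $\rho_n\to\infty$.}
Take $r^2=\ln n$ in Eq.~\ref{eq:cube}. The last term is $O(1)$,
so the right side is $(1+o(1))\frac12(K-1)M\kappa\ln\rho_n$.
By Lemma \ref{lem:psi}(b), this is the required bound.

\emph{Case 2: $\rho_n\to\rho\in(0,\infty)$.}
Here $M\to\infty$. Fix $c>0$ and $\tau<\rho$, and use the Gaussian prior with $a=c/n$.
Choose $\theta$ so small that $1-\theta(1+\theta)\tau>e^{-\theta\rho}$.
Since $n^{-\theta}=e^{-\theta M\rho_n/2}$, the second bound in Eq.~\ref{eq:leak} gives
\begin{align*}
n_uE_\pi L(b)=O\Big(e^{-\theta M\rho_n/2}\{1-\theta(1+\theta)\tau\}^{-M/2}\Big)\to0.
\end{align*}
By Lemma \ref{lem:poisson}(a), the right side of Eq.~\ref{eq:lower} is $\frac12(K-1)M\{\psi(\tau,c)+o(1)\}$.
Take the supremum over $c$, let $\tau\uparrow\rho$, and use the continuity of $\Psi$.

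\emph{Case 3: $\rho_n\to0$.}
Again $M\to\infty$. Fix $\lambda>0$, and use the Gaussian prior with $\tau=1/(4M)$ and $a=4\lambda M/n$.
Then $A\to0$ and $E_\pi e^{|b|^2}=(1-2\tau)^{-M/2}\le2$.
The first bound in Eq.~\ref{eq:leak} gives $n_uE_\pi L(b)=O(M^2/n)=o(M)$.
Also, $\tau B_n\to\lambda$ and $\tau B_m\to\alpha\lambda$ in probability. By Fatou's lemma,
\begin{align*}
\liminf\psi_n(\tau,a)\ge\ln\frac{1+\lambda}{1+\alpha\lambda}.
\end{align*}
As $\lambda\to\infty$, this tends to $\ln(1/\alpha)$, which equals $\Psi(\rho_n)$ for large $n$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:main}: Upper Bound}
Put $R_s=E\ln\{q(y_s|x_s)/p_s(y_s|x_s)\}$, so that $(n-m)D(n;p^{(t)},w)=\sum_{s=m+1}^nR_s$.
Let $B_{s,j}$ be the number of labels equal to $j$ among the first $s$.
The main step is a finite-sample inequality.
\begin{lemma}
\label{lem:step}
There is a constant $C$, depending only on $K$ and $t$, such that for all $M$, all $w$, and all $s\ge Kt^2$,
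\begin{align*}
R_s\le\frac M{2s}\bigg\{\sum_{j=1}^KEf_{\tau_s}(B_{s,j})-1+\frac{3K}t\bigg\}+\frac Cs.
\end{align*}
\end{lemma}
\noindent{\bf Proof.}
Write $\delta=1/t\le1/8$ and $\bar\rho=\max\{1,2\ln s/M\}$, so that $\tau=(1+5\delta)\bar\rho$.
Let $E'$ denote expectation given $y_1,\dots,y_{s-1}$.
Under this conditioning, the $\hat b_j$ are independent with densities $\cN(\cdot|b_j,1/k_j)$.
For a rare class $j$ and a frequent class $l$, put
\begin{align*}
\Delta_{jl}=|b_j-b_l|^2+\frac M{k_l}-M\tau.
\end{align*}
For a new point $x\sim\phi_{b_j}$, direct calculation gives
\begin{align}
E'|x-\hat b_l|^2=M(1+\tau)+\Delta_{jl},\qquad
E'|x-\mu_{jl}|^2=Mv_j+\frac{\Delta_{jl}}{(1+\tau k_j)^2}.\label{eq:moments}
\end{align}
Call a rare class $j$ \emph{far} if $\Delta_{jl}>0$ for all frequent $l$.
Let $S$ consist of all classes that are not far, including the frequent ones.
This set depends only on $w$ and the labels.
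We bound the contribution of $S$ by Eq.~\ref{eq:split}, and that of the far classes directly.

\emph{Step 1: the classes in $S$.}
We use
\begin{align}
\KL\big(\phi_b\|\cN(\cdot|\mu,v)\big)=\frac M2\ln v+\frac{M+|b-\mu|^2}{2v}-\frac M2.\label{eq:gaussKL}
\end{align}
For a frequent class, $E'\KL(\phi_{b_l}\|g_l)=\frac M2\ln v_l$.
For a rare class $j\in S$, choose $l$ with $\Delta_{jl}\le0$, and use $g_*\ge K^{-2}g_{jl}$ and Eq.~\ref{eq:moments}.
This gives
\begin{align*}
E'\KL(\phi_{b_j}\|g_*)\le\frac M2\ln v_j+2\ln K.
\end{align*}

\emph{Step 2: the far classes.}
Let $j$ be far and $x\sim\phi_{b_j}$. For each frequent $l$, define
\begin{align*}
T_l=\frac{|x-\hat b_l|^2}{2v_l}-\frac{|x-\mu_{jl}|^2}{2v_j}.
\end{align*}
Then $g_l(x)/g_*(x)\le K^2v_j^{M/2}e^{-T_l}$ and $\hat a_l/\hat a_j\le s$.
Every rare class $i$ has $g_i=g_j$ and $\hat a_i/\hat a_j\le t$. Hence
\begin{align*}
\ln\frac{q(j|x)}{p_s(j|x)}
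&\le\ln\bigg(Kt+K^2v_j^{M/2}\sum_lse^{-T_l}\bigg)\\
&\le\frac M2\ln v_j+\ln(Kt+K^3)+\sum_l(\ln s-T_l)_+.
\end{align*}
We have $v_l\le1+\delta$ and $v_j(1+\tau k_j)^2\ge1+\tau\ge2$. By Eq.~\ref{eq:moments},
\begin{align*}
E'T_l\ge\frac{M(\tau-\delta)}{2(1+\delta)}+\bigg(\frac49-\frac14\bigg)\Delta_{jl}
\ge\ln s+\delta(M\bar\rho+\Delta_{jl}).
\end{align*}
The last step uses $\tau-\delta\ge(1+4\delta)\bar\rho\ge(1+\delta)(1+2\delta)\bar\rho$ and $M\bar\rho\ge2\ln s$.

The vectors $x-\hat b_l$ and $x-\mu_{jl}$ are Gaussian with scalar covariances
\begin{align*}
1+\frac1{k_l}\le2,\qquad 1+\frac{1/k_l+\tau^2k_j}{(1+\tau k_j)^2}\le2,
\end{align*}
respectively, and their mean squared norms are at most $3M\bar\rho+\Delta_{jl}$.
A Gaussian vector $\zeta$ with covariance $vI$ satisfies $\mathrm{Var}|\zeta|^2\le4vE|\zeta|^2$.
By the triangle inequality for standard deviations, the conditional variance of $T_l$
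is at most $24(M\bar\rho+\Delta_{jl})$.
Apply $(z-\beta)_+\le z^2/(4\beta)$ with $z=E'T_l-T_l$ and $\beta=\delta(M\bar\rho+\Delta_{jl})$.
We obtain $E'(\ln s-T_l)_+\le6t$, and therefore
\begin{align*}
E'\ln\frac{q(j|x)}{p_s(j|x)}\le\frac M2\ln v_j+C.
\end{align*}

\emph{Step 3: the negative term in Eq.~\ref{eq:split}.}
This step reduces the factor $K$ to $K-1$.
Let $\mathcal F$ be generated by the labels and by the differences $\hat b_i-\hat b_j$ with $k_i,k_j\ge1$.
Let $V$ be the span of these differences and of all $b_i-b_j$.
Its orthogonal complement has dimension $M'\ge M-2K$.
Suppose that $M'\ge1$, and let $\Pi$ be an $\mathcal F$-measurable matrix
whose rows are an orthonormal basis of $V^\perp$.

Let $\bar x$ be the mean of $x_1,\dots,x_{s-1}$.
Given the labels, $\mathrm{Cov}(\bar x,\hat b_j)=I/(s-1)$ for every $j$ with $k_j\ge1$.
So $\bar x$ is independent of the differences,
and the density of $\Pi\bar x$ given $\mathcal F$ is $\cN(\cdot|\Pi b_1,1/(s-1))$.
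The point $\bar x$ and the centers of all Gaussian terms of $g$ are convex combinations of the $\hat b_j$.
They therefore have the same image under $\Pi$.
The weights and variances of these terms depend only on the labels.
Hence the image of $g$ under $\Pi$ is $\tilde g(\cdot-\Pi\bar x)$
for an $\mathcal F$-measurable density $\tilde g$ on $R^{M'}$.
The image of $q_S$ is $\cN(\cdot|\Pi b_1,1)$.
The data-processing inequality, followed by the nonnegativity of the divergence, gives
\begin{align*}
E[\KL(q_S\|g)|\mathcal F]
&\ge-\frac{M'}2\ln(2\pi e)-\int\cN\Big(z\Big|0,\frac s{s-1}\Big)\ln\tilde g(z)dz\\
&\ge\frac{M'}2\ln\frac s{s-1}\ge\frac{M-2K}{2s}.
\end{align*}
The final bound also holds if $M'=0$.
By Eq.~\ref{eq:counts}, $Ea_S\ge1-Kt/s\ge1-\delta$. Thus
\begin{align*}
E[a_S\KL(q_S\|g)]\ge\frac{M(1-\delta)}{2s}-\frac Ks.
\end{align*}

\emph{Step 4: summation.}
The additive constants in Steps 1 and 2 occur only for rare classes,
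whose expected total weight is at most $Kt/s$.
Also, $\sum_{j\notin S}\hat a_j\le Kt/s$.
With Eqs.~\ref{eq:split} and \ref{eq:counts}, the three steps give
\begin{align*}
R_s\le\frac M2\sum_{j=1}^Ka_jE\ln v_j-\frac{M(1-\delta)}{2s}+\frac Cs.
\end{align*}
For a rare class, $(k_j+1)\ln v_j=f_\tau(k_j+1)$.
For a frequent class, $(k_j+1)\ln v_j\le1+\delta\le f_\tau(k_j+1)+2\delta$, by Eq.~\ref{eq:f} and $\tau\ge1$.
Eq.~\ref{eq:sizebias} now yields $a_jE\ln v_j\le\{Ef_\tau(B_{s,j})+2\delta\}/s$, which proves the lemma.
{\bf (End of Proof)}

\medskip
We sum Lemma \ref{lem:step} over $m<s\le n$, using $\tau_s\le\tau_n\le4\ln n$:
\begin{align*}
\sum_sR_s\le\frac M2\bigg\{\sum_{j=1}^K\psi_n(\tau_n,a_j)-\bigg(1-\frac{3K}t\bigg)\ln\frac1\alpha+o(1)\bigg\}+O(1).
\end{align*}
The largest weight is at least $1/K$, so its term is at most $\ln(1/\alpha)+o(1)$ by Lemma \ref{lem:poisson}(b).
By Lemmas \ref{lem:poisson} and \ref{lem:psi}, each of the other terms is at most
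\begin{align*}
\Psi(\tau_n)+o(1)\le(1+5/t)\Psi(\max\{1,\rho_n\})+o(1)=(1+5/t)\Psi(\rho_n)+o(1).
\end{align*}
All remainders are uniform in $w$.
They are negligible, because $\Psi(\rho_n)\ge\ln(1/\alpha)$ and
\begin{align*}
M\Psi(\rho_n)\ge\kappa M\ln(1+\rho_n)\ge\kappa\ln(1+2\ln n)\to\infty.
\end{align*}
Since $3K\le6(K-1)$, we conclude that
\begin{align*}
(n-m)\sup_wD(n;p^{(t)},w)\le\bigg(1+\frac{11}t+o(1)\bigg)\frac{(K-1)M}2\Psi(\rho_n).
\end{align*}
As $t$ is arbitrary, this and the lower bound prove both statements of the theorem.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:comp}}
By Theorem \ref{th:main},
\begin{align*}
\frac{D^*(n)}{\bar D_1(n)}=(1+o(1))\,\frac M{M+1}\,\frac{\Psi(\rho_n)}{\ln(1/\alpha)}.
\end{align*}
Along a subsequence on which $\rho_n$ is bounded, $M/(M+1)\to1$.
Along one on which $\rho_n\to\infty$, the ratio diverges.
The first two statements therefore follow from Lemma \ref{lem:psi}(a) and (c).
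The third follows from Lemma \ref{lem:psi}(b) and the value of $\kappa$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:unlabeled}}
Put $\Omega=\ln(e+n^2/n')\ge1$. In this proof, constants depend only on $K$, $M$, and $\alpha$.
We must show that
\begin{align*}
(n-m)D^*(n,n')=\tfrac12(K-1)M\kappa\ln\Omega+O(1).
\end{align*}

\emph{Lower bound.}
There is nothing to prove if $\Omega\le2$.
Otherwise, use Eq.~\ref{eq:cube} with $n_u\le2n'$ and $r^2=\Omega-1\ge\Omega/2$.
Since $e^{r^2}-1=n^2/(en')$, its last term is $O(1)$, and the bound follows.

\emph{Reduction of the upper bound.}
It is enough to construct, for $m<s\le n$, a classifier based on the first $s-1$ pairs and $X_3$ whose risk satisfies
\begin{align}
R_s\le\frac M2\ln\Omega\sum_{j=1}^Ka_j(1-a_j)^{s-1}+\frac Cn.\label{eq:goal}
\end{align}
Indeed, multiply these classifiers as in Eq.~\ref{eq:estimator}. We have
\begin{align*}
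\sum_{s=m+1}^na_j(1-a_j)^{s-1}=(1-a_j)^m-(1-a_j)^n\le\kappa,
\end{align*}
as is seen by setting $c=-n\ln(1-a_j)$.
For the largest weight, the sum is at most $(1-1/K)^m$, which is negligible.

If $n'\le n^{3/2}$, then $\ln(1+\tau_s)\le\ln\Omega+C$.
In this case, Eq.~\ref{eq:goal} follows from Lemma \ref{lem:step} with $t=8$ and Eq.~\ref{eq:f}.
From now on, let $n'>n^{3/2}$.

\emph{Construction.}
Call a class \emph{seen} if $k_j\ge1$, and \emph{unseen} otherwise. The index $l$ will run over the seen classes.
We locate the unseen classes by estimating the integrals, against the mixing distribution,
of functions that vanish at the $\hat b_l$.
Polynomials vanishing at the atoms, and their unbiased estimates,
are familiar from the method of moments \citep{Lindsay89,Wu20}; we use a localized form.
Define
\begin{align*}
d(z)&=\min_l|z-\hat b_l|,\qquad \Gamma=\{z\in M^{-1/2}\mathbb Z^M:d(z)^2\ge16\Omega\},\\
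Q_z(b)&=e^{-|b-z|^2/4}\prod_l\frac{|b-\hat b_l|^2}{|z-\hat b_l|^2}\qquad(z\in\Gamma).
\end{align*}
As a function of $u=b-z$, the product is a polynomial of degree at most $2K$.
Its coefficients are bounded by a constant, since $d(z)\ge4$.
The Hermite polynomials form a basis, so $Q_z(z+u)=\mathcal L_ze^{-|u|^2/4}$
for a differential operator $\mathcal L_z$ of order at most $2K$ with bounded constant coefficients.
Let $h_z(z+u)=2^{M/2}\mathcal L_ze^{-|u|^2/2}$.
Convolution commutes with $\mathcal L_z$, and $\int e^{-|x-z|^2/2}\phi_b(x)dx=2^{-M/2}e^{-|b-z|^2/4}$.
Since also $h_z(x)^2\le Ce^{-|x-z|^2/2}$, we obtain
\begin{align}
\int h_z\phi_b=Q_z(b),\qquad\int h_z^2\phi_b\le Ce^{-|b-z|^2/4}.\label{eq:hz}
\end{align}
Put
\begin{align*}
\hat\omega(z)=\frac1{n'}\sum_{x\in X_3}h_z(x),\qquad
\omega(z)=\sum_{i=1}^Ka_iQ_z(b_i),\qquad Z=\sum_{z\in\Gamma}|\hat\omega(z)|.
\end{align*}
Given the first $s-1$ pairs, $\hat\omega(z)$ has mean $\omega(z)$.
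Let $g_0$ be the average of $\cN(\cdot|\hat b_l,\Omega)$ over $l$.
Give the seen classes the densities $g_l=\cN(\cdot|\hat b_l,1+1/k_l)$, and give each unseen class the density
\begin{align*}
g_*=\frac12g_0+\frac1{2Z}\sum_{z\in\Gamma}|\hat\omega(z)|\phi_z,
\end{align*}
with $g_*=g_0$ if $Z=0$.
Form $p(y|x)$ from these densities as in Eq.~\ref{eq:classifier},
and use the classifier $(1-1/n)p(y|x)+1/(nK)$.

Its loss is at most $\ln(nK)$ at every point.
Use this bound for the unseen classes with $\KL(\phi_{b_j}\|g_*)>\ln(nK)$,
and use Eq.~\ref{eq:split}, without its negative term, for the set $S$ of the other classes.
The seen classes contribute $\frac M2\sum_ja_jE[\ln(1+1/k_j);k_j\ge1]\le C/n$ by Eq.~\ref{eq:counts}. Thus
\begin{align}
R_s\le\frac Cn+E\sum_{j\ \mathrm{unseen}}a_j\min\{\KL(\phi_{b_j}\|g_*),\ln(nK)\}.\label{eq:unseen}
\end{align}

\emph{Size of the weights.}
Let $\sigma(z)$ be the conditional mean of $|\hat\omega(z)-\omega(z)|$ given the first $s-1$ pairs.
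By Eq.~\ref{eq:hz}, $\sigma(z)\le C\sum_i\sqrt{a_i/n'}\,e^{-|b_i-z|^2/8}$.
Put $\Xi=\max_le^{|\hat b_l-b_l|^2/8}$, so that $E\Xi\le C$.
We have $|b_l-z|^2\ge d(z)^2/2-|\hat b_l-b_l|^2$.
On $\Gamma$, we also have $e^{-d(z)^2/32}\le e^{-\Omega/2}\le\sqrt{n'}/n$. Therefore
\begin{align}
\sigma(z)\le\frac{C\Xi}ne^{-d(z)^2/32}+C\sum_{i\ \mathrm{unseen}}\sqrt{\frac{a_i}{n'}}\,e^{-|b_i-z|^2/8}.\label{eq:sigma}
\end{align}
Since $\sqrt a(1-a)^{s-1}\le C/\sqrt n$ for all $a$,
\begin{align}
E\sum_{i\ \mathrm{unseen}}\sqrt{a_i/n'}\le Cn^{-5/4}.\label{eq:small}
\end{align}
Gaussian sums over the lattice are bounded uniformly in their centers, so $E\sum_{z\in\Gamma}\sigma(z)\le C/n$.

Each factor of the product in $Q_z(b)$ is at most $(1+|b-z|)^2$.
When $b=b_l$, the factor with index $l$ is also at most $|b_l-\hat b_l|^2$. By Eq.~\ref{eq:counts},
\begin{align*}
E\sum_{z\in\Gamma}\omega(z)\le CE\bigg[\sum_{i\ \mathrm{unseen}}a_i+\sum_la_l|b_l-\hat b_l|^2\bigg]\le\frac Cn.
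\end{align*}
It follows that $EZ\le C/n$.

\emph{The unseen classes.}
Let $j$ be unseen, and let $z_j$ be a lattice point nearest to $b_j$, so that $|z_j-b_j|\le1/2$.
The term $g_0$ and Eq.~\ref{eq:gaussKL} give
\begin{align}
\KL(\phi_{b_j}\|g_*)\le\ln(2K)+\frac M2\ln\Omega+\frac{(d(z_j)+1/2)^2}{2\Omega}.\label{eq:g0}
\end{align}
If $z_j\in\Gamma$, then $Q_{z_j}(b_j)\ge e^{-1/16}(7/8)^{2K}=:2c_0$, and hence $\omega(z_j)\ge2c_0a_j$.
We divide the contribution of $j$ to Eq.~\ref{eq:unseen} among three events.
\begin{enumerate}
\item Suppose that $z_j\notin\Gamma$. The right side of Eq.~\ref{eq:g0} is at most $\frac M2\ln\Omega+C$.
The contribution is at most $a_j(1-a_j)^{s-1}\frac M2\ln\Omega+C/n$.
\item Suppose that $z_j\in\Gamma$ and $\hat\omega(z_j)\ge c_0a_j$. Then $g_*\ge c_0a_j\phi_{z_j}/(2Z)$, so
\begin{align*}
a_j\KL(\phi_{b_j}\|g_*)\le a_j\ln\frac{2Z}{c_0a_j}+\frac{a_j}8\le\frac{2Z}{c_0}.
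\end{align*}
The contribution is at most $C/n$.
\item Suppose that $z_j\in\Gamma$ and $\hat\omega(z_j)<c_0a_j$.
By Markov's inequality, the conditional probability of this event is at most $\sigma(z_j)/(c_0a_j)$.
The right side of Eq.~\ref{eq:g0} is at most $Cd(z_j)^2$.
By Eqs.~\ref{eq:sigma} and \ref{eq:small}, the contribution is at most
\begin{align*}
CE\big[\sigma(z_j)\min\{d(z_j)^2,\ln(nK)\};z_j\in\Gamma\big]\le\frac Cn+Cn^{-5/4}\ln(nK)=O\bigg(\frac1n\bigg).
\end{align*}
\end{enumerate}
Adding these bounds proves Eq.~\ref{eq:goal}.
{\bf (End of Proof)}

\subsection*{Proof of Corollary \ref{cor:sup}}
By Eq.~\ref{eq:integral} and the proof of Lemma \ref{lem:psi},
we have $\Phi\ge1$, $\Phi(\rho)=1$ for $\rho\le e-1$, and $\Phi(\lambda\rho)\le\lambda\Phi(\rho)$ for $\lambda\ge1$.
Eq.~\ref{eq:Fbound} gives $0\le\Phi(\rho)-e^{-1}\ln(1+\rho)\le2$.

For the upper bound, apply Lemma \ref{lem:step} with $s=n+1$ and Lemma \ref{lem:poisson} with $n+1$ in place of $n$.
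The term of the largest class is at most $1+o(1)$,
and each of the others is at most $(1+5/t+o(1))\Phi(\rho_n)$.
Since $M\Phi(\rho_n)\to\infty$ and $t$ is arbitrary, the bound follows.

For the lower bound, fix $\alpha$ and put $\tilde n=\lfloor n/\alpha\rfloor$, so that $\lceil\alpha\tilde n\rceil=n$.
Applying a classifier separately to $\tilde n-n$ new points gives an LV estimator
whose error function equals the excess loss of the classifier.
The lower bound of Theorem \ref{th:main} was proved with $O(n)$ additional unlabeled points.
With or without them, therefore,
\begin{align}
G^*(n)\ge(1+o(1))\,\frac{(K-1)M}{2n}\,\frac\alpha{1-\alpha}\Psi_\alpha(\rho_n).\label{eq:Glower}
\end{align}
If $\rho\ge1$, then $|f_\rho(i)-1|\le2/i$ for $i\ge2$ by Eq.~\ref{eq:f}. Hence
\begin{align*}
|uF_\rho'(u)|=\big|E[N_u\{f_\rho(N_u)-f_\rho(N_u-1)\};N_u\ge1]\big|\le5+2\ln(1+\rho)\le11\Phi(\rho).
\end{align*}
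Thus $F_\rho(u)\ge F_\rho(c)-11\Phi(\rho)\ln(1/\alpha)$ on $[\alpha c,c]$, and Eq.~\ref{eq:integral} gives
\begin{align*}
\Psi_\alpha(\rho)\ge\ln(1/\alpha)\{1-11\ln(1/\alpha)\}\Phi(\rho).
\end{align*}
This also holds for $\rho<1$, where $\Psi_\alpha=\ln(1/\alpha)$ and $\Phi=1$.
Substitute it into Eq.~\ref{eq:Glower}, let $n\to\infty$, and then let $\alpha\uparrow1$.
{\bf (End of Proof)}

\end{document}
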